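\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\SC}{\mathrm{SC}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title[Proper and diffuse Gaussian entropic transport]{Proper and diffuse Gaussian entropic transport: a central limit theorem for the Sinkhorn algorithm and a Liouville theorem for Schr\"odinger bridges}
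\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For Gaussian marginals and a linear Gaussian reference, the Sinkhorn algorithm maps linear Gaussian transitions to linear Gaussian transitions, and reduces on them to a Riccati recursion. We ask how far from Gaussian its other orbits can be. We also ask whether non-Gaussian Schr\"odinger bridges appear when the marginals are diffuse, as the Lebesgue measure is.

After $n$ iterations from an arbitrary initial potential, every linear statistic of the Sinkhorn transition has skewness at most $2/\sqrt n$, which is the skewness of a sum of $n$ independent exponential variables. This bound is optimal for every $n$. It does not depend on the dimension, the Gaussian marginals or the regularization. For proper marginals we also find the exact exponential rate. As a consequence, every bridge between possibly diffuse Gaussian measures is Gaussian, with no growth or regularity assumption. For Lebesgue marginals this is an entropic J\"orgens--Calabi--Pogorelov theorem.
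\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transport problems}

Let $\eta(dx)=e^{-U(x)}dx$ and $\mu(dy)=e^{-V(y)}dy$ be measures on $\RR^d$, and let $q(x,y)>0$ be a transition density. By a \emph{Schr\"odinger bridge} from $\eta$ to $\mu$ we mean a measure
\begin{equation}\label{bridge}
\Pa(d(x,y))=e^{-\UU(x)}\,q(x,y)\,e^{-\VV(y)}\,dxdy
\end{equation}
with marginals $\eta$ and $\mu$, where $\UU$ and $\VV$ are real valued and measurable. For probability measures, and under mild integrability conditions, there is exactly one bridge, and it solves the entropic transport problem with cost $-\log q$ (see \cite{nutz}). The definition also makes sense for measures of infinite mass.

Set $Q(x,dy)=q(x,y)dy$ and $R(y,dx)=q(x,y)dx$. An \emph{initial potential} is any real valued measurable function $V_0$ such that $Q(e^{-V_0})$ is finite everywhere. The Sinkhorn algorithm started at $V_0$ is the recursion
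\begin{equation}\label{sinkhorn}
U_{2n}=U_{2n+1}=U+\log Q(e^{-V_{2n}}),\qquad
V_{2n+1}=V_{2n+2}=V+\log R(e^{-U_{2n+1}}).
\end{equation}
The associated Markov transitions are
\[
\Ka_{2n}(x,dy)=\frac{Q(x,dy)\,e^{-V_{2n}(y)}}{Q(e^{-V_{2n}})(x)}
\quad\text{and}\quad
\Ka_{2n+1}(y,dx)=\frac{R(y,dx)\,e^{-U_{2n+1}(x)}}{R(e^{-U_{2n+1}})(y)}.
\]

\subsection{Proper and diffuse Gaussian models}

Write $g_\tau$ for the centered Gaussian density with covariance $\tau\succ0$. Throughout the article
\begin{equation}\label{reference}
q(x,y)=g_\tau(y-(\alpha+\beta x))\quad\text{and}\quad \chi:=\tau^{-1}\beta,
\end{equation}
where $\alpha\in\RR^d$ and $\beta$ is invertible. The quadratic cost with regularization $t>0$ corresponds to $(\alpha,\beta,\tau)=(0,I,tI)$.

We speak of a \emph{Gaussian model} when $U$ and $V$ are convex polynomials of degree at most two. Their Hessians $p\succeq0$ and $\overline p\succeq0$ are the precision matrices. The model is \emph{proper} if both are invertible. Otherwise we call it \emph{diffuse}, as in Kalman filtering \cite{durbin}. For proper models we define $\omega>0$ and $\rho<1$ by
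\begin{equation}\label{omega}
\gamma:=\overline p^{\,-1/2}\chi\,p^{-1/2},\qquad 2\sinh\omega=1/\Vert\gamma\Vert_2,\qquad \rho:=e^{-4\omega}.
\end{equation}
For diffuse models we set $\omega=0$. For fixed proper marginals and $\tau=tI$, the parameter $\omega$ is of order $t$ as $t\to0$. Magnifying the quadratic cost problem by $t^{-1/2}$ turns the marginals into Lebesgue measures in the limit.

Akyildiz, Del Moral and Miguez \cite{adm} solve proper models started at $V_0=0$. Every $\Ka_n$ is then linear Gaussian, and its covariance follows a Riccati equation. The means and covariances at step $2n$ converge at the rates $\rho^{n/2}$ and $\rho^n$. This suggests two questions about the part played by the Gaussian family in the whole dynamics.
\begin{enumerate}
\item How far from Gaussian can $\Ka_n(x,\cdot)$ be when $V_0$ is arbitrary? Does one have to wait the $1/\omega$ iterations needed for convergence?
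\item The Riccati equations make sense for diffuse models, but contraction and uniqueness are lost. Do these equations still describe all the bridges?
\end{enumerate}

\subsection{Motivation and related work}

Closed forms for proper Gaussian bridges are given in \cite{janati,adm}. Exponential convergence of the Sinkhorn algorithm for log-concave models is proved in \cite{chizat,chiarini,dm}; see also the survey \cite{dmj}. These results control the distance to the bridge. Their contraction factors are at best of the form $1-O(t)$, and this is unavoidable for Gaussian marginals \cite{chizat,adm}. Covariance inequalities also trap the Hessians of the potentials between solutions of Riccati equations \cite{chewi,dm}, an idea that we reuse in Lemma~\ref{lem-ricc}. For arbitrary $V_0$, the two Riccati bounds stay far apart as long as $n\omega$ is small. For Lebesgue marginals they give only convexity.

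The closest earlier answer to the first question comes from convex optimization. Bubeck and Eldan \cite[Lemma 2]{be} prove that a log-concave law has skewness at most $2$. This bounds the skewness of $\Ka_n$ by $2$ for all $n\geq1$, and it is the case $n=1$ of our estimate. We use the language of self-concordant functions \cite{nn}. The proofs also draw on two classical methods. One is the counting of sign changes \cite{karlin}, which is applied to odd moments of log-concave laws in \cite{eitan}. The other is the maximum principle for tensors \cite{hamilton}.

Without regularization, the second question for Lebesgue marginals concerns the equation $\det\nabla^2u=1$ on $\RR^d$. By the theorem of J\"orgens, Calabi and Pogorelov \cite{jorgens,calabi,pogorelov}, its convex solutions are quadratic. A parabolic version is proved in \cite{gh}. The idea of measuring third derivatives in the Hessian metric is due to Calabi; see \cite{kolesnikov} for its use in optimal transport and \cite{hildebrand} for its link with self-concordance. Berman \cite{berman} shows that the Sinkhorn algorithm approximates a parabolic Monge--Amp\`ere equation as $t\to0$. At fixed $t$, however, the equations are nonlocal and these results do not apply.

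The nearest rigidity theorem that we know for such integral equations is due to Miles and Williamson \cite{mw}. It identifies the Poisson kernel among power series kernels whose marginals are the Lebesgue measure on a half-line and the counting measure. We have found no earlier answer to the second question, even for $d=1$.

\subsection{Main contributions}

Let $\sk(\Ka_n)$ be the supremum of the skewness of linear statistics under $\Ka_n(x,\cdot)$, over all directions and all $x$.

\begin{itemize}
\item For every Gaussian model, every $V_0$ and every $n\geq1$, Theorem~\ref{th-clt} gives
\[
\sk(\Ka_n)\leq\frac{2}{\sqrt{n-1+\cosh^6((n-1)\omega)}}\leq\frac2{\sqrt n}.
\]
Thus the transitions become Gaussian on a time scale that does not depend on the regularization. Bounds on Laplace transforms and on the relative entropy follow (Corollaries~\ref{cor-laplace} and~\ref{cor-entropy}).

\item The value $2/\sqrt n$ is optimal for each $n$. For every proper model, the exact worst-case order of $\sk(\Ka_{2n})$ is $\rho^{3n/2}$ (Theorem~\ref{th-sharp}). Theorem~\ref{th-logconcave} extends the $n^{-1/2}$ decay to smooth strongly log-concave marginals, down to a level of order $\sqrt t$.

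\item Every bridge of a Gaussian model has quadratic potentials. So does every Sinkhorn orbit with an infinite past (Theorem~\ref{th-liouville}). We list the bridges between Lebesgue measures and give a rank criterion for existence in centered diffuse models. The theorem fails as soon as $U$ and $V$ are allowed to be slightly concave (Proposition~\ref{prop-counter}).
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec-back} fixes the notation and states the inequalities that we quote. Section~\ref{sec-sink} describes the effect of one Sinkhorn iteration on third derivatives. The quantitative estimates are in Section~\ref{sec-quant}, and the classification of bridges is in Section~\ref{sec-pot}. Section~\ref{sec-disc} contains some comments. The longer proofs are in Appendices~\ref{app-sc} to~\ref{app-bridges}.

\section{Background}\label{sec-back}

\subsection{Skewness and covariance inequalities}

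A prime on a vector or a matrix denotes transposition. We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert\cdot\Vert_2$ for the spectral norm and $G$ for a standard Gaussian variable. The $k$-th derivative of $\phi$ in the direction $v$ is $\nabla^k\phi[v]$, and $\nabla^3\phi[u,v,w]$ is the corresponding trilinear form. A function is \emph{superlinear} if $\phi(x)/\Vert x\Vert\to\infty$ as $\Vert x\Vert\to\infty$.

For a random vector $Z$ whose law $\nu$ has a density and three moments, and for a Markov transition $\Ka$, we set
\[
\sk(\nu):=\sup_{v\neq0}\frac{\EE\big((v'Z-\EE(v'Z))^3\big)}{\Var(v'Z)^{3/2}}
\quad\text{and}\quad
\sk(\Ka):=\sup_x\,\sk(\Ka(x,\cdot)).
\]
Both are invariant under invertible affine maps. The Gaussian law with the mean and covariance of $\nu$ is denoted by $\nu^G$. We let $\Gamma_c$ be a gamma variable of shape $c$, normalized to have mean $0$ and variance $1$. Then $\EE(\Gamma_c^3)=2/\sqrt c$.

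Linear images of log-concave laws are log-concave \cite{prekopa}. Hence \cite[Lemma 2]{be} gives
\begin{equation}\label{be}
\sk(\nu)\leq2\quad\text{for every law $\nu$ with a log-concave density.}
\end{equation}
Now let $\nu\propto e^{-\phi}$, where $\phi$ is superlinear and $C^2$ with $\nabla^2\phi\succ0$. The Brascamp--Lieb inequality \cite[Theorem 4.1]{bl} states that, for $f\in L^2(\nu)$ of class $C^1$,
\begin{equation}\label{bl}
\Var_\nu(f)\leq\nu\big((\nabla f)'(\nabla^2\phi)^{-1}\nabla f\big).
\end{equation}
Together with the Cram\'er--Rao inequality (see \cite{chewi}), it shows that for any constant matrix $A\succ0$,
\begin{equation}\label{blcr}
\nabla^2\phi\succeq A\ \Longrightarrow\ \Cov(\nu)\preceq A^{-1}
\qquad\text{and}\qquad
\nabla^2\phi\preceq A\ \Longrightarrow\ \Cov(\nu)\succeq A^{-1}.
\end{equation}

\subsection{Log-Laplace transforms}

For a measurable function $\phi:\RR^d\to\RR$ put
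\[
\Lambda\phi(y):=\log\int e^{y'z-\phi(z)}\,dz
\quad\text{and}\quad
\nu_\phi^y(dz):=e^{y'z-\phi(z)-\Lambda\phi(y)}\,dz.
\]
We call $\phi$ \emph{admissible} if $\Lambda\phi$ is finite everywhere. Continuous superlinear functions are admissible. If $\phi$ is admissible, then $\Lambda\phi$ is smooth and $\nabla^k\Lambda\phi(y)[v]$ is the $k$-th cumulant of $v'z$ under $\nu_\phi^y$. In particular $\nabla^2\Lambda\phi\succ0$.

The function $\Lambda\phi$ is also superlinear. To see this, cover the sphere of radius $r$ by finitely many unit balls $B_i$. Integrating over a ball that contains $ry/\Vert y\Vert$ gives
$\Lambda\phi(y)\geq(r-2)\Vert y\Vert+\min_i\log\int_{B_i}e^{-\phi}$.

\subsection{Self-concordant functions}

\begin{defi}
For $c>0$, let $\SC(c)$ be the set of superlinear $C^3$ functions $\phi:\RR^d\to\RR$ such that $\nabla^2\phi\succ0$ and
\begin{equation}\label{sc}
\big|\nabla^3\phi(x)[v]\big|\leq\frac2{\sqrt c}\,\big(\nabla^2\phi(x)[v]\big)^{3/2}\quad\text{for all }x,v\in\RR^d.
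\end{equation}
Let $\SC(0)$ be the set of finite superlinear convex functions.
\end{defi}

These sets decrease with $c$. They are stable under invertible affine changes of variables, restriction to a line, and addition of a convex polynomial of degree at most two. For $d=1$, condition \eqref{sc} says that $(\phi'')^{-1/2}$ is $c^{-1/2}$-Lipschitz. By \cite[Proposition 2.1.1]{nn}, it implies in any dimension that
\begin{equation}\label{trilinear}
\nabla^3\phi[u,v,w]^2\leq\frac4c\ \nabla^2\phi[u]\ \nabla^2\phi[v]\ \nabla^2\phi[w].
\end{equation}

We say that $\phi$ is \emph{regular} if $\delta I\preceq\nabla^2\phi\preceq\delta^{-1}I$ for some $\delta>0$. The following approximation lemma is proved in Appendix~\ref{app-sc}.

\begin{lem}\label{lem-reg}
Let $c>0$ and $\phi\in\SC(c)$. There are regular functions $\phi^\delta\in\SC(c)$ such that the laws $\nu^0_{\phi^\delta}$ converge to $\nu^0_\phi$ as $\delta\to0$, weakly and with all their moments.
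\end{lem}

\section{Sinkhorn algorithm}\label{sec-sink}

\subsection{Log-Laplace recursions}

In this subsection $U$ and $V$ are any finite convex functions. By \eqref{reference},
\[
q(x,y)=\exp\big(y'\chi x-A_0(x)-B_0(y)\big)
\]
for two quadratic polynomials $A_0$ and $B_0$. Put
\[
\phi_{2n}:=V_{2n}+B_0\quad\text{and}\quad\phi_{2n+1}:=U_{2n+1}+A_0.
\]
Let $(W_n,\chi_n)$ be $(U,\chi)$ for even $n$ and $(V,\chi')$ for odd $n$. Then \eqref{sinkhorn} becomes
\begin{equation}\label{rec}
\phi_{n+1}(x)=W_n(x)+\Lambda\phi_n(\chi_nx)
\quad\text{and}\quad
\Ka_n(x,\cdot)=\nu_{\phi_n}^{\chi_nx}.
\end{equation}
Choosing an initial potential amounts to choosing an admissible $\phi_0$. By induction, $\phi_n\in\SC(0)$ for all $n\geq1$. The algorithm is therefore well defined, whatever the masses of $\eta$ and $\mu$. Since $\chi_n$ is invertible,
\begin{equation}\label{equiv}
\sk(\Ka_n)\leq2/\sqrt c\quad\Longleftrightarrow\quad\Lambda\phi_n\in\SC(c).
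\end{equation}

\subsection{A third order regularization property}

The Legendre transform preserves the constant in \eqref{sc} (see \cite{nn}). The log-Laplace transform does strictly better, and all our estimates rest on this gain.

\begin{theo}\label{th-gain}
Let $c=0$ or $c\geq1$. In any dimension,
\[
\phi\in\SC(c)\quad\Longrightarrow\quad\Lambda\phi\in\SC(c+1).
\]
\end{theo}

The case $c=0$ is a restatement of \eqref{be}. The case $c\geq1$ is proved in Appendix~\ref{app-sc}.

\begin{rmk}
The size of the gain can be read off the gamma integral. The function $-c\log z$ satisfies \eqref{sc} with equality on a half-line. Its transform is $-(c+1)\log(-y)$, up to an additive constant. For $d\geq2$ our proof needs $c\geq1$, so the exact constant in \eqref{be} is what allows the theorem to be iterated.
\end{rmk}

\subsection{Riccati difference inequalities}\label{sec-ricc}

Consider a proper model. Affine changes of $x$ and $y$ commute with the algorithm, and additive constants in the potentials do not affect $\Ka_n$. After standardizing the marginals and taking a singular value decomposition of $\gamma$, we may assume that
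\begin{equation}\label{normal}
\phi_{n+1}(x)=\tfrac12\Vert x\Vert^2+\Lambda\phi_n(\gamma x),\qquad
\gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_d),\quad\gamma_1\geq\cdots\geq\gamma_d>0.
\end{equation}
Set $\varpi:=\gamma_1^{-2}=4\sinh^2\omega$, and consider the scalar Riccati sequence
\[
\upsilon_0=0,\qquad\upsilon_{j+1}=\big(1+(\varpi+\upsilon_j)^{-1}\big)^{-1}.
\]
Its fixed point $r=-\varpi/2+(\varpi+\varpi^2/4)^{1/2}$ satisfies $1+r+\varpi=e^{2\omega}$. Hence $\rho$ in \eqref{omega} is the contraction coefficient of \cite[Theorem 5.1]{adm}.

\begin{lem}\label{lem-ricc}
In the model \eqref{normal}, for every admissible $\phi_0$, every $n\geq2$ and every $j\geq0$,
\[
\nabla^2\phi_n\preceq\upsilon_{\lfloor n/2\rfloor}^{-1}\,I
\quad\text{and}\quad
1-\upsilon_j=\frac{\cosh((2j-1)\omega)}{\cosh((2j+1)\omega)}.
\]
\end{lem}

See Appendix~\ref{app-sink} for the proof.

\section{Quantitative estimates}\label{sec-quant}

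\subsection{A uniform central limit theorem}

For $n\geq1$ define
\[
c_n:=n-1+\cosh^6((n-1)\omega)\geq n.
\]

\begin{theo}\label{th-clt}
For every Gaussian model, every initial potential and every $n\geq1$,
\[
\phi_n\in\SC(c_n-1)\quad\text{and}\quad\sk(\Ka_n)\leq\frac2{\sqrt{c_n}}\leq\frac2{\sqrt n}.
\]
For proper models, this implies $\sk(\Ka_n)\leq16\,\rho^{3(n-1)/4}$.
\end{theo}

\begin{proof}
For $n\geq2$, set $m_n=1$ in the diffuse case and $m_n=(1-\upsilon_{\lfloor n/2\rfloor})^{-1}$ in the proper case, where we use \eqref{normal}. Let $F_n:=\Lambda\phi_{n-1}(\chi_{n-1}\,\cdot)$. Then
\[
\nabla^3\phi_n=\nabla^3F_n\quad\text{and}\quad\nabla^2F_n\preceq m_n^{-1}\,\nabla^2\phi_n.
\]
In the diffuse case the inequality is the convexity of $W_{n-1}$. In the proper case it follows from $\nabla^2F_n=\nabla^2\phi_n-I$ and Lemma~\ref{lem-ricc}. Thus $\Lambda\phi_{n-1}\in\SC(c)$ implies $\phi_n\in\SC(m_n^3c)$.

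Define $k_1=1$ and $k_n=m_n^3k_{n-1}+1$. Since $\phi_1\in\SC(0)$, Theorem~\ref{th-gain} gives by induction
\[
\phi_n\in\SC(k_n-1)\quad\text{and}\quad\Lambda\phi_n\in\SC(k_n).
\]
As $m_n\geq1$, we have $k_n\geq n-1+(m_2\cdots m_n)^3$. The even and the odd factors of the product telescope separately. Since $\cosh$ is log-convex,
\[
m_2\cdots m_n=\frac{\cosh\big((2\lfloor\frac n2\rfloor+1)\omega\big)\,\cosh\big((2\lfloor\frac{n-1}2\rfloor+1)\omega\big)}{\cosh^2\omega}
\geq\frac{\cosh^2(n\omega)}{\cosh^2\omega}\geq\cosh^2((n-1)\omega).
\]
Hence $k_n\geq c_n$, and we conclude with \eqref{equiv}. The last assertion follows from $\cosh u\geq e^u/2$.
\end{proof}

The bound holds at every $x$, that is, for every exponential tilt. It therefore controls more than the third moment.

\begin{cor}\label{cor-laplace}
Let $Z$ be any linear statistic under $\Ka_n(x,\cdot)$, normalized to have mean $0$ and variance $1$. For all $u\geq0$,
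\[
\EE\big(e^{-u\Gamma_{c_n}}\big)\leq\EE\big(e^{uZ}\big)\leq\EE\big(e^{u\Gamma_{c_n}}\big).
\]
In particular $Z$ converges in law to $G$ as $n\to\infty$, uniformly in the dimension, the Gaussian model, the initial potential, the point $x$ and the direction.
\end{cor}

\begin{proof}
Let $\ell(u)=\log\EE(e^{uZ})$. Then $\ell(0)=\ell'(0)=0$ and $\ell''(0)=1$. By \eqref{equiv}, $(\ell'')^{-1/2}$ is $c_n^{-1/2}$-Lipschitz. Hence $\ell''(u)\geq(1+u/\sqrt{c_n})^{-2}$ for $u\geq0$, and $\ell''(u)\leq(1-u/\sqrt{c_n})^{-2}$ for $0\leq u<\sqrt{c_n}$. These bounds are the second derivatives of the log-Laplace transforms of $-\Gamma_{c_n}$ and $\Gamma_{c_n}$, and we integrate twice. For $u\geq\sqrt{c_n}$ the upper bound is infinite. The same inequalities hold for $-Z$, and both bounds tend to $e^{u^2/2}$.
\end{proof}

\subsection{Relative entropy estimates}

The full $d$-dimensional transition satisfies an entropic version of the theorem, which is proved in Appendix~\ref{app-sink}.

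\begin{cor}\label{cor-entropy}
For every Gaussian model and every initial potential, if $c_n>4d+5$ then
\[
\sup_x\ \Ent\big(\Ka_n(x,\cdot)\ \big|\ \Ka_n(x,\cdot)^G\big)\leq\frac{2d^2}{c_n-4d-5}.
\]
\end{cor}

Both the mean and the covariance of $\Ka_n(x,\cdot)^G$ depend on $x$. When $n\omega$ is small they may still be far from those of the bridge.

\subsection{Regularization effects and optimality}

The parameter $c_n$ is close to $n$ while $n\omega$ is small, and it eventually grows exponentially if $\omega>0$. Neither behavior can be improved.

\begin{theo}\label{th-sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $n\geq1$. For Lebesgue marginals, $\sup_{V_0}\sk(\Ka_n)=2/\sqrt n$. For proper models, $\sup_{V_0}\sk(\Ka_n)$ tends to $2/\sqrt n$ as $\omega\to0$.
\item[(ii)] For every proper model there are an initial potential and a constant $\kappa>0$ such that $\sk(\Ka_n)\geq\kappa\,\rho^{3n/4}$ for all $n\geq1$.
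\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app-sink}. In part (i), the transitions approach the law of a sum of $n$ independent exponential variables, up to sign.

\subsection{Log-concave marginals}

Theorem~\ref{th-gain} does not refer to the marginals, and so it also applies outside Gaussian models.

\begin{theo}\label{th-logconcave}
Let $(\alpha,\beta,\tau)=(0,I,tI)$. Assume that, for some $a,b,M>0$, both $W=U$ and $W=V$ are $C^3$ and satisfy
\[
aI\preceq\nabla^2W\preceq bI\quad\text{and}\quad\big|\nabla^3W[v]\big|\leq M\,\Vert v\Vert\,\nabla^2W[v]\quad\text{for all }v.
\]
Then, for every initial potential and every $n\geq1$,
\[
\sk(\Ka_n)\leq\max\Big\{\frac2{\sqrt n},\ \frac{2M}{\sqrt{an}},\ M\,(2b/a)^{1/4}\sqrt t\Big\}.
\]
\end{theo}

This is also proved in Appendix~\ref{app-sink}.

\section{Schr\"odinger potential functions}\label{sec-pot}

\subsection{A Liouville theorem}

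A fixed point of the algorithm has already been iterated arbitrarily often. Since Theorem~\ref{th-clt} is uniform in $V_0$, this answers the second question.

\begin{theo}\label{th-liouville}
Consider a proper or diffuse Gaussian model.
\begin{enumerate}
\item[(i)] If real valued measurable functions $(U_n,V_n)_{n\in\mathbb Z}$ satisfy \eqref{sinkhorn} for all $n\in\mathbb Z$, then they are polynomials of degree at most two.
\item[(ii)] The potentials of any bridge \eqref{bridge} are almost everywhere equal to such polynomials. Moreover,
\begin{equation}\label{gauss-bridge}
\Pa(d(x,y))=\eta(dx)\ g_\varsigma\big(y-(\iota+\varsigma\chi x)\big)\,dy
\end{equation}
for some $\iota\in\RR^d$ and some positive definite solution $(\varsigma,\overline\varsigma)$ of the Riccati system
\begin{equation}\label{ricc-system}
\varsigma^{-1}=\overline p+\chi\,\overline\varsigma\,\chi',\qquad
\overline\varsigma^{\,-1}=p+\chi'\varsigma\,\chi.
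\end{equation}
\end{enumerate}
\end{theo}

\begin{proof}
(i) Since $U_{-2k}$ is finite, $V_{-2k}$ is an initial potential. Starting the algorithm there gives $\sk(\Ka_n)\leq2/\sqrt{n+2k}$ for all large $k$. Hence $\nabla^3\Lambda\phi_n=0$, and $\phi_{n+1}$ is quadratic by \eqref{rec}.

(ii) The marginal constraints say that
\[
\UU=U+\log Q(e^{-\VV})\quad\text{and}\quad\VV=V+\log R(e^{-\UU})\quad\text{almost everywhere.}
\]
The set where $\Lambda(\VV+B_0)$ is finite is convex and has full measure, so it is $\RR^d$. The same holds for $\Lambda(\UU+A_0)$. After changing $\UU$ and $\VV$ on null sets, both equations hold everywhere. Part (i) then applies to the constant sequence $(\UU,\VV)$. Let $\varsigma^{-1}$ and $\overline\varsigma^{\,-1}$ be the Hessians of $\VV+B_0$ and $\UU+A_0$. The two formulae in \eqref{rec} give \eqref{ricc-system} and \eqref{gauss-bridge}.
\end{proof}

\subsection{Diffuse bridges}

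Every measure \eqref{gauss-bridge} has the product form \eqref{bridge}. When $\eta(dx)=dx$, its second marginal is $|\det(\varsigma\chi)|^{-1}dy$. This proves the following classification.

\begin{cor}\label{cor-jcp}
The bridges from the Lebesgue measure to itself are exactly the measures \eqref{gauss-bridge} with $\iota\in\RR^d$, $\varsigma\succ0$ and $|\det(\varsigma\chi)|=1$. In particular, positive measurable functions $f$ and $h$ on $\RR^d$ that satisfy
\[
f\cdot(g_{tI}*h)=1\quad\text{and}\quad h\cdot(g_{tI}*f)=1
\]
are exponentials of polynomials of degree at most two.
\end{cor}

For the quadratic cost, these bridges are given by the random maps
\[
x\mapsto\iota+Ax+(tA)^{1/2}G\quad\text{with}\quad A\succ0\quad\text{and}\quad\det A=1.
\]
Setting $t=0$ gives exactly the gradients of the convex entire solutions of $\det\nabla^2u=1$. Thus regularization creates no new solution, at any $t>0$.

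For other diffuse models there may be no bridge at all.

\begin{cor}\label{cor-rank}
Consider a diffuse model with $U(x)=\frac12x'px$ and $V(y)=\frac12y'\overline py$. A bridge exists if, and only if,
\[
\rank p=\rank\overline p=\rank(p\,\chi^{-1}\,\overline p).
\]
\end{cor}

Finally, the convexity of $U$ and $V$ cannot be dropped from Theorem~\ref{th-liouville}.

\begin{prop}\label{prop-counter}
Let $d=1$, $\chi=1$ and $U(x)=V(x)=-ax^2/2$. For every $a>0$ there is a bridge whose potentials are continuous and are not polynomials.
\end{prop}

Both statements are proved in Appendix~\ref{app-bridges}.

\section{Discussion}\label{sec-disc}

\subsection{Summary}

For Gaussian models with small $\omega$, the Sinkhorn algorithm has two time scales. The conditional laws first become Gaussian, at a speed that does not depend on the model. Their means and covariances settle later, on the scale $1/\omega$. At step $2n$, the rates $\rho^{n/2}$ and $\rho^n$ found in \cite{adm} for the first two cumulants are followed by $\rho^{3n/2}$ for the third. In diffuse models only the first time scale remains. This is why their bridges are Gaussian but need not be unique.

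\subsection{Comparison with Bayesian filtering}

In a linear Gaussian state space model, the optimal filter started from a non-Gaussian prior approaches a Kalman filter, under stabilizability and detectability conditions \cite{ocone}. Theorem~\ref{th-clt} is a transport counterpart of that result. Its bound is uniform over all initial conditions, and it holds even when the Riccati recursion does not contract.

\subsection{Open questions}

We do not know the optimal dependence on $d$ in Corollary~\ref{cor-entropy}. For $0<c<1$, our argument gives the conclusion of Theorem~\ref{th-gain} only when $d=1$. That range is not needed for any result above.

\appendix

\section{Self-concordance}\label{app-sc}

\subsection*{Proof of Lemma~\ref{lem-reg}}

For $0<\delta\leq1$, consider the Moreau envelope
\[
M_\delta(x):=\min_z\Big\{\phi(z)+\frac{\Vert x-z\Vert^2}{2\delta}\Big\}.
\]
The minimizer solves $x=z+\delta\nabla\phi(z)$. It is a $C^2$ function of $x$, and $\nabla M_\delta(x)=\nabla\phi(z)$. With $H=\nabla^2\phi(z)$ we get
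\[
\nabla^2M_\delta(x)=\delta^{-1}\big(I-(I+\delta H)^{-1}\big)\preceq\delta^{-1}I.
\]
The derivative of $z$ in the direction $v$ is $w=(I+\delta H)^{-1}v$. Therefore
\[
\nabla^2M_\delta(x)[v]=w'Hw+\delta\Vert Hw\Vert^2\geq\nabla^2\phi(z)[w]
\quad\text{and}\quad
\nabla^3M_\delta(x)[v]=\nabla^3\phi(z)[w].
\]
Thus $\phi^\delta:=M_\delta+\delta\Vert\cdot\Vert^2/2$ is regular and belongs to $\SC(c)$. It converges pointwise to $\phi$ as $\delta\to0$. Moreover $\phi^\delta(x)\geq M_1(x)\geq\Vert x\Vert-C$ for some constant $C$, so dominated convergence applies.\qed

\subsection*{Comparison with gamma laws}

\begin{lem}\label{lem-1d}
Let $d=1$, $c>0$ and $\phi\in\SC(c)$. Then $\sk(\nu_\phi^0)\leq2/\sqrt{c+1}$.
\end{lem}

\begin{proof}
We may assume that $f=e^{-\phi}$ is a probability density with mean $0$ and variance $1$. By reflection, it is enough to bound $\int x^3f$ from above. Set $k=\sqrt{c+1}$. The density $f_*$ of $\Gamma_{c+1}$ is proportional to $(x+k)_+^c\,e^{-kx}$.

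On $(-k,\infty)$, the function $\ell:=\log(f_*/f)$ satisfies $\ell''(x)=\phi''(x)-c/(x+k)^2$. This has the sign of
\[
\frac{x+k}{\sqrt c}-\phi''(x)^{-1/2},
\]
which is nondecreasing by \eqref{sc}. So $\ell'$ is first nonincreasing and then nondecreasing, and $\{\ell'<0\}$ is an interval. It follows that $\ell$ is successively nondecreasing, decreasing and nondecreasing, where some of the pieces may be empty. Also, $f_*-f<0$ on a neighborhood of $(-\infty,-k]$. Hence $f_*-f$ starts negative and changes sign $j\leq3$ times.

Let $P$ be a monic polynomial of degree $j$ that changes sign at the same places. Then $(-1)^{j+1}P\cdot(f_*-f)$ is nonnegative and has a positive integral. The moments of order $0$, $1$ and $2$ of $f$ and $f_*$ agree, which rules out $j\leq2$. Thus $j=3$ and
\[
\frac2{\sqrt{c+1}}-\int x^3f=\int P\cdot(f_*-f)>0.\qedhere
\]
\end{proof}

\subsection*{Gaussian smoothing}

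The next lemma serves to reduce Theorem~\ref{th-gain} to dimension one.

\begin{lem}\label{lem-heat}
Let $c\geq1$ and let $\phi\in\SC(c)$ be regular. Then $-\log(e^{-\phi}*g_\Sigma)\in\SC(c)$ for every $\Sigma\succ0$.
\end{lem}

\begin{proof}
After a linear change of variables, $\Sigma=I$ and $\delta I\preceq\nabla^2\phi\preceq\delta^{-1}I$. Set $\psi_0=\phi$ and $\psi_s=-\log(e^{-\phi}*g_{sI})$ for $0<s\leq1$. By \eqref{sc}, $\nabla^3\phi$ is bounded. So $e^{-\phi}$ has bounded continuous derivatives up to order three. The space derivatives of $\psi_s$ up to that order are therefore continuous on $[0,1]\times\RR^d$, and $\psi_s$ is smooth for $s>0$.

\emph{Step 1: crude bounds.} Let $\langle\cdot\rangle$ be the average in $z$ under the law proportional to $e^{-\phi(x+z)}g_{sI}(z)$. Let $f_k(z)=\nabla^k\phi(x+z)[v]$ for a unit vector $v$. Differentiation under the integral gives
\begin{align*}
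\nabla^2\psi_s(x)[v]&=\langle f_2\rangle-\Var(f_1)=s^{-1}-s^{-2}\Var(v'z),\\
\nabla^3\psi_s(x)[v]&=\langle f_3\rangle-3\Cov(f_1,f_2)+\big\langle(f_1-\langle f_1\rangle)^3\big\rangle.
\end{align*}
The first line and \eqref{blcr} show that $\frac{\delta}{1+\delta}I\preceq\nabla^2\psi_s\preceq\delta^{-1}I$. In particular $\Vert\nabla\psi_s(x)\Vert\leq C(1+\Vert x\Vert)$.

By \eqref{bl}, the law of $z$ satisfies a Poincar\'e inequality with constant $1$. Apply it to the $\delta^{-1}$-Lipschitz function $f_1-\langle f_1\rangle$ and to its square. This bounds the fourth central moment of $f_1$ by $5\delta^{-4}$. Since $f_2$ and $f_3$ are bounded, $\nabla^3\psi_s$ is bounded on $[0,1]\times\RR^d$. For $v\neq0$ write
\[
H=\nabla^2\psi_s(x),\qquad h=v'Hv,\qquad T=\nabla^3\psi_s(x)[v].
\]
We have shown that $T/h^{3/2}$ is bounded by some constant $K$.

\emph{Step 2: evolution equations.} We have $\partial_s\psi_s=\frac12\Delta\psi_s-\frac12\Vert\nabla\psi_s\Vert^2$. Set $\La:=\partial_s-\frac12\Delta+\nabla\psi_s\cdot\nabla$. Differentiating two and three times in a fixed direction $v$ gives
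\begin{equation}\label{evol}
\La h=-\Vert Hv\Vert^2\quad\text{and}\quad\La T=-3\,\nabla h\cdot Hv,
\quad\text{where}\quad\nabla h=\nabla^3\psi_s[v,v,\cdot\,].
\end{equation}

\emph{Step 3: maximum principle.} Let $\epsilon=2/\sqrt c\leq2$. For $\zeta,N>0$ put
\[
e(s,x)=\zeta\exp(Ns)(1+\Vert x\Vert^2),\qquad\lambda=\epsilon+e,\qquad Z=T-\lambda h^{3/2}.
\]
Suppose that $Z\geq0$ somewhere. The set of $(s,x,v)$ with $\Vert v\Vert=1$ and $Z\geq0$ is compact by Step~1, and it does not meet $\{s=0\}$. Choose a point of this set with $s$ minimal, and rescale $v$ so that $h=1$ there. At this point $Z=0$, and $Z$ is maximal over all $x$, all $v$ and all earlier times. Hence $\La Z\geq0$. The vanishing of the gradient in $v$ reads
\[
\nabla h=\lambda Hv.
\]
Inserting this in \eqref{evol}, we find at the chosen point
\[
\La T=-3\lambda\Vert Hv\Vert^2\quad\text{and}\quad
\La(h^{3/2})=\tfrac32\La h-\tfrac38\Vert\nabla h\Vert^2=-\big(\tfrac32+\tfrac38\lambda^2\big)\Vert Hv\Vert^2.
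\]
The product rule $\La(fg)=f\La g+g\La f-\nabla f\cdot\nabla g$ now gives
\[
\La Z=\tfrac38\,\lambda(\lambda^2-4)\,\Vert Hv\Vert^2+\tfrac32\,\lambda\,\nabla e\cdot Hv-\La e.
\]
Here $\lambda=T\leq K$ and $\Vert Hv\Vert^2\leq\delta^{-1}$. Because $\epsilon\leq2$, we have $\lambda^2-4\leq\lambda^2-\epsilon^2\leq2Ke$. In addition $\Vert\nabla e\Vert\leq e$ and $\La e\geq(N-C_1)e$. It follows that $\La Z\leq(C_2-N)e$, where $C_1$ and $C_2$ depend on neither $\zeta$ nor $N$. For $N>C_2$ this contradicts $\La Z\geq0$.

Thus $Z<0$ everywhere. Letting $\zeta\to0$, and applying the result to $\pm v$, we obtain \eqref{sc} for $\psi_1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th-gain}}

Let $c\geq1$. We must show that $\sk(\nu_\phi^y)\leq2/\sqrt{c+1}$ for every $y$. By the invariance properties of $\SC(c)$, it is enough to take $y=0$ and to bound the skewness of the first coordinate. By Lemma~\ref{lem-reg}, we may assume that $\phi$ is regular.

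Let $\Sigma_k=\mathrm{diag}(1/k,k,\ldots,k)$ and, for $u\in\RR$, set
\[
f_k(u):=(2\pi k)^{\frac{d-1}2}\,(e^{-\phi}*g_{\Sigma_k})(u,0)
=\int_{\RR\times\RR^{d-1}}g_{1/k}(u-x_1)\,e^{-\frac{\Vert z\Vert^2}{2k}}\,e^{-\phi(x_1,z)}\,dx_1dz.
\]
Lemma~\ref{lem-heat} shows that $-\log f_k$ belongs to $\SC(c)$ on the line. By Lemma~\ref{lem-1d}, the law proportional to $f_k$ has skewness at most $2/\sqrt{c+1}$. For each integer $j\geq0$, dominated convergence gives
\[
\int u^jf_k(u)\,du=\int\EE\big((x_1+k^{-1/2}G)^j\big)\,e^{-\frac{\Vert z\Vert^2}{2k}}e^{-\phi(x_1,z)}\,dx_1dz
\ \longrightarrow\ \int x_1^j\,e^{-\phi(x_1,z)}\,dx_1dz.
\]
The bound therefore passes to the first coordinate under $\nu^0_\phi$.\qed

\section{Sinkhorn transitions}\label{app-sink}

\subsection*{Proof of Lemma~\ref{lem-ricc}}

For $n\geq1$ we have $\nabla^2\phi_n\succeq I$. By \eqref{blcr}, $\nabla^2\phi_{n+1}\preceq I+\gamma^2\preceq\upsilon_1^{-1}I$. This proves the claim for $\phi_2$ and $\phi_3$.

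If $\nabla^2\phi_n\preceq\upsilon_j^{-1}I$, the two parts of \eqref{blcr} give in turn $\nabla^2\phi_{n+1}\succeq I+\upsilon_j\gamma^2$ and
\[
\nabla^2\phi_{n+2}\preceq I+(\gamma^{-2}+\upsilon_jI)^{-1}\preceq\big(1+(\varpi+\upsilon_j)^{-1}\big)I=\upsilon_{j+1}^{-1}I.
\]
For the closed form, note that $2+\varpi=2\cosh2\omega$. Hence
\[
(1-\upsilon_{j+1})^{-1}=1+\varpi+\upsilon_j=2\cosh(2\omega)-(1-\upsilon_j).
\]
The formula follows by induction from the addition rule for $\cosh$.\qed

\subsection*{Proof of Corollary~\ref{cor-entropy}}

By Theorem~\ref{th-clt}, it suffices to prove that
\[
\Ent(\nu\,|\,\nu^G)\leq\frac{2d^2}{c-4d-4}\quad\text{for }\nu=\nu^0_\phi,\quad\phi\in\SC(c),\quad c>4d+4.
\]
Relative entropy is jointly lower semicontinuous. By Lemma~\ref{lem-reg}, we may therefore assume that $\phi$ is regular.

Let $H=\nabla^2\phi$. Choose linear coordinates in which
\[
\nu(H)=\nu(H^{-1})=D=\mathrm{diag}(D_1,\ldots,D_d).
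\]
To do so, first make $\nu(H)=I$, then diagonalize $\nu(H^{-1})$ by a rotation, and finally rescale the axes.

Let $A$ be either $H$ or $H^{-1}$, and let $(e_i)$ be the canonical basis. The derivative of $A_{ij}$ in the direction $w$ is $\nabla^3\phi[e_i,e_j,w]$ in the first case and $-\nabla^3\phi[Ae_i,Ae_j,w]$ in the second. In both cases, \eqref{bl} and \eqref{trilinear} yield
\[
\Var_\nu(A_{ij})\leq\frac4c\,\nu(A_{ii}A_{jj}).
\]
Taking $i=j$ gives $\nu(A_{ii}^2)\leq cD_i^2/(c-4)$. By the Cauchy--Schwarz inequality, $\Var_\nu(A_{ij})\leq4D_iD_j/(c-4)$. Since $\tr(HH^{-1})=d$,
\[
\tr(D^2)-d=-\sum_{i,j}\Cov_\nu\big(H_{ij},(H^{-1})_{ij}\big)\leq\frac{4(\tr D)^2}{c-4}\leq\frac{4d}{c-4}\,\tr(D^2).
\]
Thus $\tr(D^2)-d\leq4d^2/(c-4d-4)$.

Let $m$ and $\Sigma$ be the mean and covariance of $\nu$. By \eqref{bl}, $\Sigma\preceq D$. The Gaussian logarithmic Sobolev inequality \cite{gross} and an integration by parts give
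\[
2\Ent(\nu\,|\,\nu^G)\leq\int\big\Vert\Sigma^{1/2}\nabla\phi(z)-\Sigma^{-1/2}(z-m)\big\Vert^2\,\nu(dz)=\tr\big(\Sigma\,\nu(H)\big)-d\leq\tr(D^2)-d.
\]
This is the required estimate.\qed

\subsection*{Proof of Theorem~\ref{th-sharp}}

We use \eqref{normal} for proper models. For Lebesgue marginals we change variables so that $\chi=I$. If $\phi_0$ is a sum of functions of one coordinate, the recursion splits into $d$ scalar recursions. We may therefore assume that $d=1$, keeping the first coordinate.

(i) The upper bound is Theorem~\ref{th-clt}. After a dilation of both variables, the recursion reads
\[
\phi_{n+1}(x)=\sinh(\omega)\,x^2+\Lambda\phi_n(x),
\]
and this includes the Lebesgue case $\omega=0$. Take any sequence $\omega_k\geq0$ tending to $0$. Start the $k$-th model from
\[
e^{-\phi_0^k(z)}=g_{1/k}(z)+g_{1/k}(z+k),\quad\text{so that}\quad
\Lambda\phi_0^k(x)=\frac{x^2}{2k}+\log(1+e^{-kx}).
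\]
We claim that there are constants $a_n>0$ such that, for $n\geq1$ and $z\neq0$,
\begin{equation}\label{gamma-limit}
\lim_{k\to\infty}e^{-\phi_n^k(z)}=a_n\,|z|^{n-1}\,1_{\{(-1)^nz<0\}}.
\end{equation}
This is clear for $n=1$. Assume it at rank $n$, and consider the log-concave functions $z\mapsto e^{xz-\phi_n^k(z)}$.

If $(-1)^nx<0$, their integrals tend to infinity by Fatou's lemma. If $(-1)^nx>0$, their limit has a finite positive integral. By convexity of $\phi^k_n$, they then have a common bound $Ce^{-|z|/C}$ for large $k$. So all their moments converge, and their integrals tend to $a_n(n-1)!\,|x|^{-n}$. This proves \eqref{gamma-limit} at rank $n+1$.

The same argument shows that the moments of $\Ka_n((-1)^n,\cdot)$ converge to those of a gamma law of shape $n$, or of its reflection. Hence $\sk(\Ka_n)\to2/\sqrt n$ as $k\to\infty$.

(ii) Set $s=e^{-\omega}=\rho^{1/4}$ and $h=\gamma_1/s$. Since $1/\gamma_1=1/s-s$, we have $h=1+\gamma_1^2/h$. Write $\phi_n(x)=hx^2/2+u_n(x)$. Dropping additive constants, \eqref{normal} becomes
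\[
u_{n+1}(x)=\log\EE\exp\big(-u_n(sx+h^{-1/2}G)\big).
\]
Choose $u_0(x)=|x|$. By induction $u_n$ is $s^n$-Lipschitz, so that
\[
|u_{n+1}(x)+u_n(sx)|\leq\log\EE\exp\big(s^nh^{-1/2}|G|\big)\leq Cs^n.
\]
Summing these bounds, we see that $w_n(x):=(-1)^nu_n(s^{-n}x)$ stays within $C_1:=C/(1-s)$ of $|x|$. With $L=4C_1+1$, it follows that
\[
\big|w_n(2L)-3w_n(L)+3w_n(0)-w_n(-L)\big|\geq2L-8C_1=2.
\]
For $n\geq1$ the function $w_n$ is smooth, and the left side equals $L^3|w_n'''(\xi)|$ for some $\xi$. Thus $\sup|u_n'''|\geq2L^{-3}s^{3n}$.

The third cumulant of $\Ka_n(x,\cdot)$ is $\gamma_1^{-3}u_{n+1}'''(x)$. For $n\geq1$ its variance is at most $1$, by \eqref{blcr}. We conclude that $\sk(\Ka_n)\geq2(\gamma_1L)^{-3}s^{3(n+1)}$.\qed

\subsection*{Proof of Theorem~\ref{th-logconcave}}

Here $\chi=I/t$. Set
\[
\lambda_n:=\min\Big\{\frac{an}4,\ \frac1t\sqrt{\frac a{2b}}\Big\}
\quad\text{and}\quad
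k_n:=\min\Big\{n,\ \frac{4\lambda_n}{M^2}\Big\}.
\]
We first check that $\nabla^2\phi_n\succeq\lambda_nI$. For $n=1,2$ this follows from $\nabla^2\phi_n\succeq aI$. If it holds at rank $n$, then \eqref{blcr} gives $\nabla^2\phi_{n+1}\preceq(b+t^{-2}\lambda_n^{-1})I$, and then
\[
\nabla^2\phi_{n+2}\succeq\Big(a+\frac{\lambda_n}{1+bt^2\lambda_n}\Big)I\succeq(a+\lambda_n-bt^2\lambda_n^2)I\succeq\Big(\lambda_n+\frac a2\Big)I\succeq\lambda_{n+2}I.
\]

By \eqref{equiv}, the theorem asserts that $\Lambda\phi_n\in\SC(k_n)$. We know from \eqref{be} that $\Lambda\phi_n\in\SC(1)$ for all $n\geq1$. This settles the case $k_n\leq1$, which includes $n=1$.

If $k_n>1$, put $c=\max(1,k_{n-1})$, so that $c\leq k_n\leq c+1$. By induction, $F:=\Lambda\phi_{n-1}(\cdot/t)$ belongs to $\SC(c)$. Let $A=\nabla^2W_{n-1}[v]$ and $B=\nabla^2F[v]$. Since $A+B\geq\lambda_n\Vert v\Vert^2$ and $c\leq4\lambda_n/M^2$,
\[
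\big|\nabla^3\phi_n[v]\big|\leq M\Vert v\Vert A+\frac2{\sqrt c}B^{3/2}
\leq\frac2{\sqrt c}\big(A\sqrt{A+B}+B^{3/2}\big)\leq\frac2{\sqrt c}(A+B)^{3/2}.
\]
Thus $\phi_n\in\SC(c)$. Theorem~\ref{th-gain} gives $\Lambda\phi_n\in\SC(c+1)\subset\SC(k_n)$.\qed

\section{Bridges of infinite mass}\label{app-bridges}

\subsection*{Proof of Corollary~\ref{cor-rank}}

Taking $\chi x$ as a new variable replaces $p$ by $(\chi^{-1})'p\chi^{-1}$ and multiplies the density of $\eta$ by a constant. We may therefore assume that $\chi=I$, provided that we allow arbitrary constant factors in the marginals.

Suppose that a bridge exists. By Theorem~\ref{th-liouville}, the system \eqref{ricc-system} has a positive definite solution. Then
\[
\varsigma\,\overline p=I-\varsigma\,\overline\varsigma=p\,\overline\varsigma,
\]
so $p$ and $\overline p$ have the same rank. The matrix $\overline p\,p\,\overline\varsigma=\overline p\,\varsigma\,\overline p$ has that rank too, and hence so does $p\,\overline p$.

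Conversely, suppose that the three ranks equal $k$. The model is diffuse, so $k<d$. The matrix $p$ is injective on the range of $\overline p$. Thus $\RR^d$ is the direct sum of this range and of $\ker p$. Let the columns of $S$ form a basis of the range followed by a basis of the kernel. The substitution $(x,y)\to(Sx,(S')^{-1}y)$ preserves $y'x$. It turns the precision matrices into $\mathrm{diag}(p_1,0)$ and $\mathrm{diag}(\overline p_1,0)$, with positive definite $k\times k$ blocks.

Take the product of the proper Gaussian bridge on $\RR^k$ \cite[Theorem 3.1]{adm} and the measure $C\,g_{sI}(y-sx)\,dxdy$ on the remaining coordinates. The latter has marginals $C\,dx$ and $Cs^{k-d}\,dy$. We can choose $C,s>0$ to match both constant factors.\qed

\subsection*{Proof of Proposition~\ref{prop-counter}}

Let $s>1$ solve $s-1/s=a$. The symmetric measure
\[
\Pa_*(d(x,y)):=\frac1{\sqrt{2\pi s}}\,e^{xy-\frac{x^2+y^2}{2s}}\,dxdy=\eta(dx)\,g_s(y-sx)\,dy
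\]
is a bridge. Put $Kf(x)=\EE f(sx+\sqrt s\,G)$ and $\check f(x)=f(-x)$. The operator $K$ commutes with this reflection. Hence $f(x)\check f(y)\,\Pa_*(d(x,y))$ is a bridge whenever $f>0$ and $f=1/K\check f$.

Let $\Phi$ be the standard normal distribution function, and set $h(x)=\frac12+\frac32\Phi(\sqrt a\,x)$. Since $1+as=s^2$, we have $Kh=h$. Also $h\check h=1+\frac94\Phi(\sqrt a\,x)\big(1-\Phi(\sqrt a\,x)\big)\geq1$. The set
\[
\mathcal D:=\{f\in C(\RR):\ 1/\check h\leq f\leq h\}
\]
is therefore nonempty. It is convex and closed for locally uniform convergence. For $f\in\mathcal D$, Jensen's inequality gives
\[
1/h=1/Kh\leq K(1/h)\leq K\check f\leq K\check h=\check h.
\]
Thus $f\mapsto1/K\check f$ maps $\mathcal D$ into itself. This map is continuous by dominated convergence. Its image is uniformly Lipschitz, because all functions in $\mathcal D$ take values in $[1/2,2]$.

The Schauder--Tychonoff theorem provides a fixed point $f\in\mathcal D$. It tends to $1/2$ at $-\infty$ and to $2$ at $+\infty$. So $\log f$ is bounded and not constant, and the potentials of the corresponding bridge are not polynomials.\qed

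\end{document}
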